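# Sinkhorn Barycenters Are Generically Discrete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the Sinkhorn barycenter of smooth densities is typically a sum of Dirac masses, in every dimension and for every value of the regularization. On a box in $\mathbb R^d$, with quadratic cost and at least $d+2$ inputs, the barycenter has finite support and a locally constant number of atoms on a weakly open and dense set of inputs. Among smooth densities this set is dense even in the $C^\infty$ topology. On all of $\mathbb R^d$ two inputs suffice, and the generic barycenter has locally finite support. The proofs select a perturbation of the inputs through an auxiliary variational problem, whose second-order condition cannot hold on an infinite set. As a consequence, for generic inputs on the box, the Frank-Wolfe algorithm of Luise, Salzo, Pontil and Ciliberto has error $O(k^{-2}\log k+n^{-1})$ after $k$ iterations on $n$ samples. Their guarantee is $O(k^{-1}+n^{-1/2})$.

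## 1 Introduction

Optimal transport averages probability measures in a way that respects the geometry of the underlying space. In computations, the Wasserstein distance is often replaced by the Sinkhorn divergence [14, 15]. Luise, Salzo, Pontil and Ciliberto [19] compute the resulting barycenter by a Frank-Wolfe (FW) method that adds one Dirac mass at a time. They close by suggesting that smooth inputs may call for smoother iterates, such as Gaussian mixtures. Behind this suggestion lies a basic question: *what kind of measure is a Sinkhorn barycenter?*

The available evidence points to regularity. Wasserstein barycenters of bounded densities have bounded densities [1], and barycenters with an entropy penalty have densities as well [9, 11]. The Sinkhorn barycenter of identical inputs is that input, and the Sinkhorn barycenter of univariate Gaussians is Gaussian [17]. Beyond such examples, Chizat [11] notes that little is known about its regularity or stability. Sparse barycenters have been obtained for discrete inputs without regularization [3], or by constraining the number of atoms [23].

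We prove that Sinkhorn barycenters with a density are exceptional. An arbitrarily small smooth perturbation of the inputs makes the barycenter a *finite* sum of Dirac masses, and these atoms are stable under further perturbations.

The closest results concern the nonparametric maximum likelihood estimator for mixtures. Its generic behavior on the line is described in [22], and its support in higher dimension is studied in [2, 16]. There the first variation of the objective is a finite sum of explicit kernels. Here it contains the Laplace transform of a reweighting of the unknown measure, and has no prescribed finite form. Its analyticity can at best confine the support to a proper analytic set, which for $d\ge2$ may contain curves and surfaces. The main difficulty is to exclude these.

**Contributions.** *i)* On a box, with $m\ge d+2$ inputs, we show that the barycenter is finitely supported and nondegenerate on an open dense set of inputs. *ii)* On $\mathbb R^d$, for every $m\ge2$, we show that finite support is dense and locally finite support is generic. *iii)* For the inputs in *i)*, we show that the unmodified algorithm of [19] attains the square of its known rate, up to a logarithm. The barycenter itself is then estimated at rate $n^{-1/2}$ in the Wasserstein distance $W_1$, in every dimension.

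Section 2 fixes notation. Section 3 rewrites the barycenter problem as an obstacle problem. Section 4 states the discreteness theorems and Section 5 the rates. All proofs are in the supplementary material.

## 2 Background

Throughout, $\mathcal X$ is either $\mathbb R^d$ or a *box*, that is, a product of $d$ compact intervals of positive length. Let $\mathcal P_2$ be the set of probability measures on $\mathcal X$ with finite second moment. For $\varepsilon>0$ and $\alpha,\beta\in\mathcal P_2$, let
$$
\mathrm{OT}_\varepsilon(\alpha,\beta)=\min_{\pi\in\Pi(\alpha,\beta)}\int|x-y|^2d\pi+\varepsilon\,\mathrm{KL}(\pi|\alpha\otimes\beta),
$$
and $\mathsf S_\varepsilon(\alpha,\beta)=\mathrm{OT}_\varepsilon(\alpha,\beta)-\frac12\mathrm{OT}_\varepsilon(\alpha,\alpha)-\frac12\mathrm{OT}_\varepsilon(\beta,\beta)$. Fix weights $\omega_1,\dots,\omega_m>0$ with sum $1$. The *Sinkhorn barycenter* of the inputs $\boldsymbol\beta=(\beta_1,\dots,\beta_m)$ is the minimizer over $\mathcal P_2$ of
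$$
\mathsf B_\varepsilon(\alpha)=\sum_{j=1}^m\omega_j\mathsf S_\varepsilon(\alpha,\beta_j).
$$

A translation and a dilation reduce all our statements to $\varepsilon=2$ and, for a box, to $\mathcal X=\prod_l[-b_l,b_l]$. We use this normalization from now on. Then $\mathsf B_\varepsilon=2F+\text{const}$, where
$$
F(\alpha)=\sum_j\omega_jT(\alpha,\beta_j)-\tfrac12T(\alpha,\alpha),\qquad T(\alpha,\beta)=\min_{\pi\in\Pi(\alpha,\beta)}\mathrm{KL}(\pi|\alpha\otimes\beta)-\int x\cdot y\,d\pi .
$$

**Fact 1** ([21]). *For $\alpha,\beta\in\mathcal P_2$, exactly one coupling has a density of the form $e^{x\cdot y}/(L(x)M(y))$ with respect to $\alpha\otimes\beta$. The pair $(L,M)$ is a.e. unique up to $(tL,M/t)$, its logarithms are integrable, and*
$$
T(\alpha,\beta)=-\int\log L\,d\alpha-\int\log M\,d\beta .
$$
*For any other pair with integrable logarithms and $\iint e^{x\cdot y}/(LM)\,d\alpha\,d\beta=1$, the right side is a lower bound for $T(\alpha,\beta)$. If $\alpha=\beta$, one can take $L=M$.*

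The functions $-\log L$ and $-\log M$ are the *Sinkhorn potentials*. On a box we extend them smoothly by $L(x)=\int e^{x\cdot y}M(y)^{-1}d\beta(y)$ and the symmetric formula.

**Fact 2** ([14], [8, Prop. 2.5]). *Let $\mathcal X$ be a box. Then $F$ is convex and weakly continuous. Its gradient along feasible directions is, up to an additive constant,*
$$
\Gamma(\alpha,\boldsymbol\beta)=\log L-\sum_j\omega_j\log L_j ,
$$
*where $-\log L$ and $-\log L_j$ are the first potentials of $(\alpha,\alpha)$ and $(\alpha,\beta_j)$. For an integer $p>d/2+1$, the map from pairs of measures to pairs of potentials, modulo $(u+t,v-t)$, is Lipschitz from the negative Sobolev norm $H^{-p}$ to $C^1$. In particular it is Lipschitz for $W_1$.*

**Laplace transforms.** For a positive measure or density $\nu$, write $\hat\nu(x)=\int e^{x\cdot y}d\nu(y)$. Set $\langle\nu,\nu'\rangle=\int\hat\nu\,d\nu'$ and $\|\nu\|^2=\langle\nu,\nu\rangle$. If $\gamma$ is the standard Gaussian density, then $\langle\nu,\nu'\rangle=\int(\nu*\gamma)(\nu'*\gamma)/\gamma$. Hence $\|\cdot\|$ is a Hilbertian norm on differences of positive measures of finite norm. Moreover,
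$$
\hat\nu(x)\le\|\nu\|e^{|x|^2/2},\qquad\int e^{a|y|^2/2}d\nu(y)\le(1-a)^{-d/2}\|\nu\|\quad(0\le a<1).\tag{1}
$$
The first bound is Cauchy–Schwarz. The second follows by integrating $\hat\nu(\sqrt a\,x)$ against $\gamma$.

**Spaces of inputs.** Let $\mathcal E$ be the set of probability measures on $\mathcal X$ with all exponential moments finite. Convergence in $\mathcal E$ means weak convergence with each exponential moment bounded. On a box, $\mathcal E$ is the space of all probability measures with the weak topology.

Let $\mathcal D\subset\mathcal E$ consist of the probability densities $f\in C^\infty(\mathbb R^d)$ that vanish outside $\mathcal X$ and for which all the seminorms
$$
\max_{|\kappa|\le r}\ \sup_x\ e^{r|x|}|\partial^\kappa f(x)|,\qquad r\in\mathbb N,
$$
are finite. These seminorms make $\mathcal D$ completely metrizable. On a box they give the $C^\infty$ topology.

## 3 Sinkhorn barycenters as an obstacle problem

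We will perturb the dual variables and read off the inputs afterwards. The next definition makes this possible.

**Definition 1.** Let $\mu,\mu_1,\dots,\mu_m$ be nonzero positive measures on $\mathcal X$ with finite Laplace transforms $L=\hat\mu$ and $L_j=\hat\mu_j$. They form a *configuration* if $\alpha:=L\mu$ belongs to $\mathcal P_2$ and
$$
L\ \ge\ G:=\prod_jL_j^{\omega_j}\quad\text{on }\mathcal X,\qquad L=G\quad\text{on }\operatorname{supp}\mu .\tag{2}
$$
Its *gap function* is $\varphi=\log(L/G)$. It *generates* the inputs
$$
\beta_j=M_j\mu_j,\qquad M_j(y)=\int e^{x\cdot y}L_j(x)^{-1}d\alpha(x).\tag{3}
$$

Note that $\|\mu\|=1$. Each $\beta_j$ is a probability measure, since it is the second marginal of $\pi_j=e^{x\cdot y}L_j(x)^{-1}\alpha(dx)\mu_j(dy)$, whose first marginal is $\alpha$. By Fact 1, every $\alpha'\in\mathcal P_2$ can be written as $\alpha'=\hat\mu'\mu'$ with $\|\mu'\|=1$. This change of variables comes from [14, 18].

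**Proposition 3.** *Every $\boldsymbol\beta\in\mathcal E^m$ is generated by a configuration. For any such configuration and any $\alpha'=\hat\mu'\mu'\in\mathcal P_2$,*
$$
F(\alpha')-F(\alpha)\ \ge\ \int\varphi\,d\alpha'+\tfrac12\|\mu'-\mu\|^2.\tag{4}
$$
*Thus $\alpha$ is the unique barycenter. The function $\varphi$ depends only on $\boldsymbol\beta$. If $\boldsymbol\beta^n\to\boldsymbol\beta$ in $\mathcal E^m$, then $\alpha^n\to\alpha$ weakly and $\varphi^n\to\varphi$ in $C^2_{\rm loc}(\mathbb R^d)$.*

Stability of the atoms requires a condition of the kind used in sparse deconvolution [13]. To include atoms on the boundary of a box, let $\mathsf s(t)=(b_1\sin t_1,\dots,b_d\sin t_d)$. When $\mathcal X=\mathbb R^d$, let $\mathsf s$ be the identity.

**Definition 2.** The inputs $\boldsymbol\beta$ are *nondegenerate* if $S=\operatorname{supp}\alpha$ is finite, $\varphi>0$ on $\mathcal X\setminus S$, and $\varphi\circ\mathsf s$ has positive definite Hessian at each of its zeros.

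**Proposition 4.**

*(i) Let $\boldsymbol\beta$ be nondegenerate, with $N$ atoms contained in the open ball $B_R$, and let $\boldsymbol\beta^n\to\boldsymbol\beta$ in $\mathcal E^m$. For large $n$, the set $\operatorname{supp}\alpha^n\cap\overline B_R$ has exactly $N$ points. If $\mathcal X$ is a box, $\boldsymbol\beta^n$ is also nondegenerate for large $n$.*

*(ii) If $\boldsymbol\beta\in\mathcal D^m$ is compactly supported and its barycenter has finite support, then $\boldsymbol\beta$ is a limit in $\mathcal D^m$ of compactly supported nondegenerate inputs.*

Both propositions are proved in Appendix A.

## 4 Generic discreteness

We begin with a bounded domain, as in [19]. In both theorems, $d\ge1$, $\varepsilon>0$ and the positive weights are arbitrary.

**Theorem 5.** *Let $\mathcal X$ be a box and $m\ge d+2$. The set $\mathcal O$ of nondegenerate inputs is open and dense among all $m$-tuples of probability measures on $\mathcal X$, for the weak topology. Moreover, $\mathcal O\cap\mathcal D^m$ is open and dense in $\mathcal D^m$ for the $C^\infty$ topology. For inputs in $\mathcal O$ the Sinkhorn barycenter is a finite sum of Dirac masses, and the number of atoms is locally constant.*

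The boundary is not the cause of this behavior. On the whole space it already occurs for two inputs.

**Theorem 6.** *Let $\mathcal X=\mathbb R^d$ and $m\ge2$. Compactly supported nondegenerate inputs are dense in $\mathcal D^m$. For each $R$, the inputs whose barycenter has finitely many support points in $\overline B_R$ contain an open dense subset of $\mathcal D^m$. Hence the barycenter has locally finite support on a dense $G_\delta$ subset of $\mathcal D^m$.*

Some exceptional set is necessary, as identical inputs show. In the last assertion, "locally finite" cannot be replaced by "finite". Indeed, generic elements of $\mathcal D$ are positive everywhere. For such inputs $G$ grows faster than every exponential, so (2) forces the support to be unbounded.

**Overview of the proofs.** The solution $\mu$ of (2) maximizes $2\int G\,d\nu-\|\nu\|^2$. We let the obstacle move as well, and maximize
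$$
\Psi(\nu,h)=2\int\prod_j(L_j+h_j)^{\omega_j}d\nu-\|\nu\|^2-\sum_j\frac{\|h_j\|^2_{\mathcal K}}{\theta_j}.\tag{5}
$$
Here $\theta_j$ is small and $\mathcal K$ is a reproducing kernel Hilbert space (RKHS) with kernel $K$. For suitable $K$, the first-order conditions show that each $h_j$ is the Laplace transform of a small smooth nonnegative density. The maximizer therefore gives the exact barycenter of nearby inputs.

The second-order conditions show that a multiple of $e^{x\cdot y}$ dominates a weighted version of $K$ on $\operatorname{supp}\nu$. On $\mathbb R^d$, a comparison of determinants then bounds the number of support points. On a box the perturbation must stay inside $\mathcal X$, and we use a weaker kernel. There we follow an infinite support far into $\mathbb C^d$, where small masses added near the corners of the box contradict the domination.

Selecting a point by a quadratic penalty is in the spirit of smooth variational principles [7]. Simplifying optimal measures by generic perturbations of a potential goes back to Mañé [20]. The obstruction here is that only the inputs may be perturbed, and they produce a very restricted class of obstacles $G$.

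## 5 Convergence analysis

Let $\mathcal X$ be a box, and let $\tilde\beta_j$ be the empirical measure of $n$ independent samples from $\beta_j$. The algorithm of [19] starts from a Dirac mass $\alpha_0$ and sets
$$
z_k\in\operatorname*{argmin}_{\mathcal X}\Gamma(\alpha_k,\tilde{\boldsymbol\beta}),\qquad\alpha_{k+1}=\frac k{k+2}\alpha_k+\frac2{k+2}\delta_{z_k}.\tag{6}
$$
As in the main convergence theorems of [19], we assume that the potentials and the minimizer $z_k$ are computed exactly.

**Theorem 7.** *Let $\boldsymbol\beta$ be nondegenerate, with barycenter $\alpha$ having $N$ atoms. There is a constant $C$, depending on $\boldsymbol\beta,\omega,\varepsilon$ and $\mathcal X$, such that for every $n\ge1$ and $\tau\in(0,1)$, with probability at least $1-\tau$,*
$$
\mathsf B_\varepsilon(\alpha_k)-\mathsf B_\varepsilon(\alpha)+W_1(\alpha_k,\alpha)^2\ \le\ C\left(\frac{\log k}{k^2}+\frac{\log(2/\tau)}n\right)\qquad\text{for all }k\ge2.\tag{7}
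$$
*The second term on the right is absent if the algorithm is run on $\boldsymbol\beta$ itself. The barycenter of $\tilde{\boldsymbol\beta}$ satisfies (7) without the first term on the right, and has exactly $N$ atoms with probability at least $1-2e^{-n/C}$.*

By Theorem 5, this applies to an open dense set of inputs when $m\ge d+2$. The exponent of $k$ is optimal for (6) unless $z_0$ is an atom of $\alpha$: the point $z_0$ keeps mass at least $2/(k(k+1))$, and (4) applies. Unlike the constant in [19], ours is not uniform over inputs.

Rates of order $k^{-2}$ for FW with prescribed step sizes are known in other settings, notably on polytopes [5, 24]. One step of our proof is the boundedness argument for herding [6, 10].

## 6 Conclusion

For generic inputs, smooth ones included, the Sinkhorn barycenter is discrete. The Dirac masses used by free-support methods therefore match the form of the exact solution, and this yields faster optimization and estimation rates.

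Our results have limits. The genericity is topological and the cost is quadratic. We give no explicit bound on the number of atoms or on the constant in (7). The case of a box with $2\le m\le d+1$ is not covered.

# Supplementary Material

Appendix A treats the obstacle problem. Appendix B analyzes the variational problem (5). Appendices C and D apply it to prove Theorems 5 and 6, and Appendix E proves Theorem 7. The letters $c,C$ denote positive constants that may change from line to line.

## A The obstacle problem

### A.1 Proof of Proposition 3

*Optimality.* Let a configuration generate $\boldsymbol\beta$. Apply Fact 1 to the couplings $\pi_j$ and $e^{x\cdot y}\mu\otimes\mu$. Since $\int\varphi\,d\alpha=0$, we obtain
$$
F(\alpha)=-\sum_j\omega_j\int\log M_j\,d\beta_j .
$$
The functions $\log L$ and $\log L_j$ are convex, so they lie above affine functions. Also $\log G\le\log L\le|x|^2/2$ on $\mathcal X$. Hence they are all integrable against any $\alpha'=\hat\mu'\mu'\in\mathcal P_2$.

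The pair $(L_j,M_j)$ is admissible in the lower bound of Fact 1 for $T(\alpha',\beta_j)$. Using $\log t\le t-1$, we get
$$
F(\alpha')-F(\alpha)\ge\int\log\frac{\hat\mu'}G\,d\alpha'=\int\varphi\,d\alpha'-\int\log\frac L{\hat\mu'}\,d\alpha'\ge\int\varphi\,d\alpha'+1-\langle\mu,\mu'\rangle .
$$
This is (4), and it shows that $\alpha$ and $\mu$ are unique. By Fact 1, each $\mu_j$ is unique up to a scalar. So $\varphi$ is unique up to a constant, which is fixed by $\varphi=0$ on $\operatorname{supp}\mu$.

*Existence on a box.* By Fact 2 and compactness, $F$ has a minimizer $\alpha$. With the notation of Fact 1, put $\mu=\alpha/L$ and $\mu_j=\beta_j/M_j$. First-order optimality says that $\log(L/G)$ attains its minimum over $\mathcal X$ at every point of $\operatorname{supp}\alpha$. Multiplying $\mu_1$ by a constant makes this minimum zero.

*Passage to the limit.* Let $\boldsymbol\beta^n\to\boldsymbol\beta$ in $\mathcal E^m$. Suppose $\boldsymbol\beta^n$ is generated by a configuration on $\mathcal X_n$, where either $\mathcal X_n=\mathcal X$, or $\mathcal X_n=[-n,n]^d$ and $\mathcal X=\mathbb R^d$. Let $v_n=\int|x|^2d\alpha^n$ and $\ell_n=\int\log L^n\,d\alpha^n$. By Jensen's inequality and (1),
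$$
\frac{v_n}2\ \ge\ \ell_n\ \ge\ \frac{v_n}4-\log\int e^{|x|^2/4}d\mu^n\ \ge\ \frac{v_n}4-C .
$$
The objective vanishes at $\delta_0$, and $T(\alpha^n,\beta_j^n)\ge-C\sqrt{v_n}$. Optimality therefore gives $\ell_n\le C\sqrt{v_n}$. Thus $v_n$ and $\ell_n$ are bounded.

Rescale the $\mu_j^n$, keeping $G^n$ fixed, so that $\int\log L_j^n\,d\alpha^n=\ell_n$ for every $j$. Jensen's inequality in (3) gives $M_j^n(y)\ge e^{-C|y|-C}$, and so $\mu_j^n\le e^{C|y|+C}\beta_j^n$.

Together with (1), this bounds every exponential moment of $\mu^n$ and $\mu_j^n$. Along a subsequence, $\mu^n$, $\mu_j^n$ and $\alpha^n$ converge weakly, and $L^n$, $L_j^n$ converge in $C^\infty_{\rm loc}$. The limits satisfy $\alpha=L\mu\in\mathcal P_2$. They also satisfy (2), because each point of $\operatorname{supp}\mu$ is a limit of points of $\operatorname{supp}\mu^n$. In particular no $\mu_j$ vanishes. The couplings $\pi_j^n$ converge vaguely to the probability measure $\pi_j$, hence weakly. So the limit configuration generates $\boldsymbol\beta$.

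Conditioning the inputs on $[-n,n]^d$ now gives existence on $\mathbb R^d$. Taking $\mathcal X_n=\mathcal X$ and using uniqueness gives the continuity statement. ∎

### A.2 Proof of Proposition 4

(i) Let $x_1,\dots,x_N$ be the atoms and choose $t_i\in\mathsf s^{-1}(x_i)$. Choose open balls $U_i\ni t_i$ on whose closures the Hessian of $\varphi\circ\mathsf s$ is positive definite. Take them so small that the sets $\mathsf s(U_i)$ are disjoint and lie in $B_R$. These sets are relatively open in $\mathcal X$.

Let $n$ be large. By Proposition 3, $\varphi^n>0$ on the rest of $\mathcal X\cap\overline B_R$. The nonnegative function $\varphi^n\circ\mathsf s$ has positive definite Hessian on $U_i$, so $\varphi^n$ has at most one zero in $\mathsf s(U_i)$. Since $\alpha^n(\mathsf s(U_i))>0$, there is exactly one, and it is an atom.

On a box, take $R$ with $\mathcal X\subset B_R$. The preimages of an atom are related by reflections and translations that preserve $\mathsf s$, so the Hessian condition holds at all of them.

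(ii) Let $Q(x)=\prod_{i=1}^N\sum_{l=1}^dq_{il}(x_l)$, where $q_{il}(t)=(t-x_{il})^2$, except that $q_{il}(t)=b_l\mp t$ when $\mathcal X$ is a box and $x_{il}=\pm b_l$. On $\mathcal X$, the polynomial $Q$ is nonnegative and vanishes exactly at the atoms. The function $Q\circ\mathsf s$ has positive definite Hessian at its zeros.

The density $\mu_1=\beta_1/M_1$ is smooth, and it is positive on some closed ball. Take a nonzero smooth $\chi\ge0$ supported in that ball. For small $t>0$, the function $\mu_1-tQ(-\partial)\chi$ is nonnegative, and its Laplace transform is $L_1-tQ\hat\chi$.

Using it in place of $\mu_1$ gives a configuration with the same $\alpha$ and the same $M_j$. The new gap function is at least $\omega_1tQ\hat\chi/L_1$ on $\mathcal X$, so the new inputs are nondegenerate. Only $\beta_1$ has changed, by $-tM_1Q(-\partial)\chi$. Let $t\to0$. ∎

## B A variational choice of the perturbation

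For kernels on a set $S$, write $K\preceq K'$ if $K'-K$ is positive semidefinite.

Let $L_1,\dots,L_m$ be positive continuous functions on $\mathcal X$, and let $J\subset\{1,\dots,m\}$ be nonempty. Let $K$ be a continuous positive semidefinite kernel on $\mathcal X$ with nonnegative values, and let $\mathcal K$ be its RKHS. Call $h=(h_j)$ *admissible* if $h_j\in\mathcal K$ and $h_j\ge0$ for $j\in J$, and $h_j=0$ otherwise. Put
$$
\|h\|^2=\sum_j\|h_j\|_{\mathcal K}^2,\qquad G_h=\prod_j(L_j+h_j)^{\omega_j},\qquad g_j=\frac{G_h}{L_j+h_j}.
$$
We maximize (5), with the last sum taken over $J$, among admissible $h$ and positive measures $\nu$ on $\mathcal X$ of finite norm.

**Lemma B.1.** *Suppose that, for some $A>0$ and $a\in[0,1)$, all admissible $h$ satisfy*
$$
G_h(x)\le A(1+\|h\|)e^{a|x|^2/2}\qquad(x\in\mathcal X).\tag{B.1}
$$
*Let $A_1=A(1-a)^{-d/2}$, and let $\theta_j>0$ satisfy $\theta:=\max_{j\in J}\theta_j\le(2A_1)^{-2}$. Then $\Psi$ has a maximizer $(\nu,h)$, and the following hold.*

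*(a) $\|\nu\|\le4A_1$ and $\|h\|\le2A_1\sqrt\theta$.*

*(b) $\hat\nu\ge G_h$ on $\mathcal X$, with equality on $S=\operatorname{supp}\nu$.*

*(c) For $j\in J$, $\ h_j=\theta_j\omega_j\int K(\cdot,y)g_j(y)\,d\nu(y)$.*

*(d) If $S$ is compact and $j\in J$, then on $S$*
$$
g_j(x)g_j(y)K(x,y)\ \preceq\ \frac{\theta_j^{-1}+I_j}{\omega_j^2}\,e^{x\cdot y},\qquad I_j=\int\frac{G_h(x)K(x,x)}{(L_j(x)+h_j(x))^2}\,d\nu(x).
$$

*Proof.* (a) Since $\Psi(0,0)=0$, it suffices to consider pairs with $\Psi\ge0$. By (1), they satisfy
$$
\|\nu\|^2+\|h\|^2/\theta\le2A_1(1+\|h\|)\|\nu\| .
$$
Hence $\|h\|\le A_1\sqrt\theta(1+\|h\|)$, so $\|h\|\le1$, and the bounds in (a) follow.

Along a maximizing subsequence, $\nu$ converges weakly and each $h_j$ converges weakly in $\mathcal K$, hence locally uniformly. The first term of $\Psi$ converges, because its tails are uniformly small by (B.1) and by (1) with an exponent in $(a,1)$. The squared norms are lower semicontinuous. So the limit is a maximizer.

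(b) Adding $t\delta_x$ to $\nu$ gives $\hat\nu(x)\ge G_h(x)$. Rescaling $\nu$ gives $\int(\hat\nu-G_h)\,d\nu=0$.

(c) Let $\xi=\theta_j\omega_jg_j\nu$. For nonnegative $u\in\mathcal K$, vary $h_j$ to $h_j+tu$ and let $t\downarrow0$. Monotone convergence gives $\int u\,d\xi\le\langle h_j,u\rangle_{\mathcal K}$. Rescaling $h_j$ gives $\int h_j\,d\xi=\|h_j\|_{\mathcal K}^2$; here the derivative of the integrand is dominated by a multiple of $G_h$.

Now take $u_R=\int_{B_R}K(\cdot,y)\,d\xi(y)\ge0$. Then
$$
\|u_R\|_{\mathcal K}^2=\int_{B_R}u_R\,d\xi\ \le\ \langle h_j,u_R\rangle_{\mathcal K}=\int_{B_R}h_j\,d\xi\ \longrightarrow\ \|h_j\|_{\mathcal K}^2 .
$$
Thus $u_R\to h_j$ in $\mathcal K$, which proves (c).

(d) Let $f$ be bounded and measurable, and let $u=\int K(\cdot,y)f(y)g_j(y)\,d\nu(y)$. Fix $b\in\mathbb R$. By (c), the pair $((1+tf)\nu,\ h_j+tbu)$ is admissible for small $t$ of either sign. The coefficient of $t^2$ in $\Psi$ is therefore nonpositive:
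$$
2\omega_jb\int g_juf\,d\nu-\omega_j(1-\omega_j)b^2\int\frac{G_hu^2}{(L_j+h_j)^2}\,d\nu-\|f\nu\|^2-\frac{b^2}{\theta_j}\|u\|_{\mathcal K}^2\le0 .
$$
We have $\int g_juf\,d\nu=\|u\|_{\mathcal K}^2$ and $u(x)^2\le K(x,x)\|u\|_{\mathcal K}^2$. The choice $b=\omega_j/(\theta_j^{-1}+I_j)$ gives
$$
\|u\|_{\mathcal K}^2\le\omega_j^{-2}(\theta_j^{-1}+I_j)\|f\nu\|^2 .
$$
Finally, let $f\nu$ approach any finitely supported signed measure on $S$, using normalized indicators of small balls. ∎

The next lemma turns a maximizer back into inputs.

**Lemma B.2.** *Let $(\mu,\mu_1,\dots,\mu_m)$ be a configuration with obstacle $G$. Let $\nu,\mu_1',\dots,\mu_m'$ be nonzero finite positive measures with compact support in $\mathcal X$. Put $G'=\prod_j(\hat\mu_j')^{\omega_j}$ and $g_j=G'/\hat\mu_j'$. Suppose $\hat\nu\ge G'$ on $\mathcal X$, with equality on $\operatorname{supp}\nu$. Then the inputs*
$$
\beta_j'=\|\nu\|^{-2}\,\widehat{g_j\nu}\ \mu_j'\tag{B.2}
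$$
*have barycenter $\|\nu\|^{-2}\hat\nu\,\nu$, and*
$$
\|\nu-\mu\|^2\le\int(G'-G)\,d(\nu-\mu).\tag{B.3}
$$

*Proof.* Dividing $\nu$ and all $\mu_j'$ by $\|\nu\|$ gives a configuration, and (3) becomes (B.2). For (B.3), subtract $\int(L-G)\,d(\nu-\mu)\ge0$ from $\int(\hat\nu-G')\,d(\nu-\mu)\le0$. ∎

Convergence $\|\nu-\mu\|\to0$ implies pointwise convergence of the Laplace transforms, and hence weak convergence.

## C Finite support on a box

Laplace transforms of measures on a box are entire functions. On $\mathbb C^d$, the product $z\cdot z'$ is bilinear.

**Lemma C.1.** *Let $\nu,\mu_1',\dots,\mu_m'$ be nonzero finite positive measures on a box $\mathcal X$, and write $L_j'=\hat\mu_j'$. Suppose $\hat\nu\ge\prod_j(L_j')^{\omega_j}$ on $\mathcal X$, with equality on an infinite set $S\subset\mathcal X$. Let $\Omega\subset\mathbb C^d$ be a bounded open set containing $\mathcal X$. Then every neighborhood of $\partial\Omega$ contains a point $z$ such that*

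*(i) every entire function that vanishes on $S$ vanishes at $z$;*

*(ii) $|\hat\nu(z)|=\prod_j|L_j'(z)|^{\omega_j}\ne0$.*

*Proof.* We use the following standard facts [12, Ch. 1]. The common zero set of any family of entire functions is analytic, and its irreducible components form a locally finite family. An irreducible analytic subset of $\mathbb C^d$ of positive dimension is connected and unbounded. Its regular part remains connected and dense after a proper analytic subset is removed.

Some relatively open face of $\mathcal X$, possibly the interior, contains an infinite subset $S'$ of $S$. Let $V$ be the common zero set of all entire functions vanishing on $S'$. It lies in the complex affine span of that face. Only finitely many components of $V$ meet $\mathcal X$. One of them, $V_0$, therefore contains infinitely many points of $S'$ and has positive dimension. It meets $\partial\Omega$, and all its points satisfy (i).

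Let $Z=\hat\nu\prod_jL_j'$. This function is positive on $\mathbb R^d$, so it does not vanish identically on $V_0$. For a vector $e$ parallel to the face, the function
$$
Z\cdot\Big(\frac{\partial_e\hat\nu}{\hat\nu}-\sum_j\omega_j\frac{\partial_eL_j'}{L_j'}\Big)
$$
is entire. It vanishes on $S'$, because these points minimize $\log\hat\nu-\sum_j\omega_j\log L_j'$ on the face. Hence it vanishes on $V_0$.

It follows that $\log|\hat\nu|-\sum_j\omega_j\log|L_j'|$ has zero differential along the regular part of $V_0\setminus\{Z=0\}$. By connectedness and continuity, it is constant on $V_0\setminus\{Z=0\}$. Evaluating at a point of $S'\cap V_0$ shows that the constant is zero. So (ii) holds on a dense subset of $V_0$. ∎

**Proof of Theorem 5.** Proposition 4(i) shows that $\mathcal O$ is open and that the number of atoms is locally constant. The set $\mathcal D$ is weakly dense. By Proposition 4(ii), it remains to approximate any $\boldsymbol\beta\in\mathcal D^m$, in a given $C^r$ norm, by inputs in $\mathcal D^m$ whose barycenter has finite support.

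Take a configuration generating $\boldsymbol\beta$. Each $\mu_j=\beta_j/M_j$ is smooth on $\mathbb R^d$ and supported in $\mathcal X$. Relabel so that $\omega_1$ is the smallest weight. For a large integer $R$, set
$$
\lambda=R^{-2},\qquad\eta=\lambda^{d+r+1},\qquad q=4/\omega_1,\qquad\theta_1=\eta^q,\qquad\theta_j=\eta^2\quad(j\ge2).
$$
All constants below are independent of $R$.

*Step 1: the perturbation.* Fix $\phi\in\mathcal D$. For $y\in\mathcal X$, let $\phi_y$ be the density of $(1-\lambda)y+\lambda Y$, where $Y$ has density $\phi$. It is supported in $\mathcal X$, and
$$
\|\phi_y\|_{C^r}\le C\lambda^{-d-r},\qquad\hat\phi_y(z)=\hat\phi(\lambda z)e^{(1-\lambda)z\cdot y}.
$$
We first add mass near the corners. Let $\zeta_j=\bigotimes_{l=1}^d(\delta_{-b_l}+j\,\delta_{b_l})$, and put
$$
\tilde\mu_1=\mu_1,\qquad\tilde\mu_j=\mu_j+\eta\int\phi_y\,d\zeta_j(y)\quad(j\ge2).
$$
Apply Lemma B.1 to the Laplace transforms of the $\tilde\mu_j$, with $J=\{1,\dots,m\}$ and
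$$
K(x,y)=\hat\phi(\lambda x)\hat\phi(\lambda y)e^{(1-\lambda)x\cdot y}.
$$
On $\mathcal X$, these transforms and $K$ are bounded above and below by positive constants. So (B.1) holds with $a=0$ and $A\le C$. The maximizer $(\nu,h)$ satisfies $\|\nu\|\le C$, $g_j\le C$ and $I_j\le C$.

By Lemma B.1(c), $h_j$ agrees on $\mathcal X$ with the Laplace transform of
$$
\rho_j=\theta_j\omega_j\int\phi_y\,\hat\phi(\lambda y)g_j(y)\,d\nu(y).
$$
This is a smooth nonnegative density, supported in $\mathcal X$, of mass at most $C\theta_j$. Let $\mu_j'=\tilde\mu_j+\rho_j$ and $L_j'=\hat\mu_j'$. Then
$$
\|\mu_j'-\mu_j\|_{C^r}\le C\eta\lambda^{-d-r}=C\lambda .
$$
By (B.3), $\|\nu-\mu\|\to0$ as $R\to\infty$. Also $g_j\to G/L_j$ uniformly on $\mathcal X$, so $\widehat{g_j\nu}\to M_j$ in $C^\infty_{\rm loc}$. The inputs (B.2) thus belong to $\mathcal D^m$ and converge to $\boldsymbol\beta$ in $C^r$. We show that $S=\operatorname{supp}\nu$ is finite for large $R$.

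*Step 2: the transforms far from the origin.* For $z\in\mathbb C^d$, write $w_l=(1-\lambda)b_lz_l$ and $H(z)=\sum_lb_l|\operatorname{Re}z_l|$. Let
$$
\Omega=\{z:\ |\operatorname{Re}w_l|<\pi R\text{ and }|\operatorname{Im}w_l|<\pi R\text{ for all }l\}.
$$
On $\partial\Omega$ we have $cR\le|z|\le CR$, and hence $|\hat\phi(\lambda z)|\ge1/2$ for large $R$.

Integration by parts gives $|\hat\mu_j(z)|\le C_s|z|^{-s}e^{H(z)}$ for every $s$. In particular $|\hat\mu_j|\le C\eta^qe^H$ on $\partial\Omega$. Also $|\hat\rho_j|\le C\theta_je^H$. Therefore, on $\partial\Omega$,
$$
|L_1'|\le C\eta^qe^H,\qquad L_j'(z)=\eta\,\hat\phi(\lambda z)\prod_{l=1}^df_j(w_l)+O(\eta^2e^{H(z)})\quad(j\ge2),
$$
where $f_j(w)=e^{-w}+je^w$.

Call $j\in\{2,\dots,m\}$ *bad at $w$* if $|f_j(w)|<e^{|\operatorname{Re}w|}/(2m)$. For $j\ne j'$,
$$
e^w=\frac{f_j-f_{j'}}{j-j'},\qquad e^{-w}=\frac{jf_{j'}-j'f_j}{j-j'} .
$$
So at most one index is bad at any given $w$. No index is bad if $|\operatorname{Im}w|=\pi R$, since the two terms of $f_j$ are then real with the same sign. No index is bad if $|\operatorname{Re}w|=\pi R$, since one term dominates.

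A point of $\partial\Omega$ has at least one coordinate of these two kinds. So at most $d-1$ indices are bad at one of its coordinates. Since $m-1\ge d+1$, two distinct indices $i,i'\ge2$ are bad at none. They satisfy $|L_i'(z)|,|L_{i'}'(z)|\ge c\eta e^{H(z)}$, because $\lambda H(z)\le C$. Thus, at each $z\in\partial\Omega$, there are distinct $i,i'\ge2$ with
$$
|L_1'(z)/L_i'(z)|+|L_1'(z)/L_{i'}'(z)|\le C\eta^{q-1}.\tag{C.1}
$$
By continuity, (C.1) and the bounds $|z|\le CR$ and $|\hat\phi(\lambda z)|\ge c$ hold in a neighborhood of $\partial\Omega$, with constants changed by a factor of two.

*Step 3: the second-order condition at a complex point.* Suppose $S$ is infinite. Take $z$ in this neighborhood as in Lemma C.1, and let $e_j=|\hat\nu(z)/L_j'(z)|$. Then $\prod_je_j^{\omega_j}=1$.

Over the complex numbers, the RKHS of $e^{x\cdot y}$ consists of the entire functions $U=\sum_\kappa c_\kappa x^\kappa$ with $\|U\|^2=\sum_\kappa\kappa!|c_\kappa|^2<\infty$. They satisfy $|U(z)|\le\|U\|e^{|z|^2/2}$. By the same expansion, the function
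$$
f(x)=\hat\phi(\lambda x)e^{(1-\lambda)x\cdot\bar z}
$$
has norm at most $e^{(1-\lambda)|z|^2/2}$ in the complexification of $\mathcal K$.

Lemma B.1(d) gives $g_j(x)g_j(y)K(x,y)\preceq C\theta_j^{-1}e^{x\cdot y}$ on $S$. Recall that $K_1\preceq BK_2$ implies an inclusion of RKHSs of norm at most $\sqrt B$, and that each element of the RKHS of a restricted kernel has an extension of the same norm [4]. Hence there is an entire $U$ with
$$
U=g_jf\ \text{ on }S,\qquad\|U\|\le C\theta_j^{-1/2}e^{(1-\lambda)|z|^2/2}.
$$
On $S$ we have $g_j=\hat\nu/L_j'$. So the entire function $UL_j'-\hat\nu f$ vanishes on $S$, and therefore at $z$. Since $\lambda|z|^2\le C$, we conclude that
$$
e_j=\frac{|U(z)|}{|f(z)|}\le\frac{C\theta_j^{-1/2}e^{\lambda|z|^2/2}}{|\hat\phi(\lambda z)|}\le C\theta_j^{-1/2}.\tag{C.2}
$$

*Step 4: contradiction.* By (C.2), $e_1\le C\eta^{-q/2}$ and $e_j\le C\eta^{-1}$ for $j\ge2$. By (C.1), $e_i$ and $e_{i'}$ are at most $C\eta^{q-1}e_1\le C\eta^{q/2-1}$. Since $\omega_i+\omega_{i'}\ge2\omega_1$,
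$$
1=\prod_je_j^{\omega_j}\le C\eta^{\frac q2(\omega_i+\omega_{i'}-\omega_1)-1}\le C\eta^{q\omega_1/2-1}=C\eta .
$$
This is false for large $R$. ∎

## D Discrete support on the whole space

**Proof of Theorem 6.** Compactly supported densities are dense in $\mathcal D$. We show that any compactly supported $\boldsymbol\beta\in\mathcal D^m$ is a limit of compactly supported inputs in $\mathcal D^m$ whose barycenter has finite support. The theorem then follows from Proposition 4 and Baire's theorem.

Take a configuration generating $\boldsymbol\beta$. The $\mu_j$ have compact support, so
$$
ce^{-C|x|}\le L_j(x)\le Ce^{C|x|}.\tag{D.1}
$$
The function $M_j$ is the Laplace transform of $(G/L_j)\mu$. By (1) and (D.1) it is smooth, and so is $\mu_j=\beta_j/M_j$.

*Step 1: the perturbation.* Choose smooth nonnegative $\phi,\psi$ supported in the unit ball, with $\phi\ne0$ and $\psi\ge|\nabla\phi|$. Consider the positive semidefinite kernel
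$$
K(x,y)=e^{x\cdot y}\big[(1+x\cdot y)\hat\phi(x)\hat\phi(y)+\hat\psi(x)\hat\psi(y)\big].
$$
The function $K(\cdot,y)$ is the Laplace transform of
$$
q_y(z)=\int\big[\phi(z-y)\phi(b)+\nabla\phi(z-y)\cdot\nabla\phi(b)+\psi(z-y)\psi(b)\big]e^{y\cdot b}\,db ,
$$
which is smooth, nonnegative and supported in $B(y,1)$. In particular $0\le K(x,y)\le Ce^{x\cdot y+|x|+|y|}$.

Take $J=\{1\}$. Since $m\ge2$, we can fix $a\in(\omega_1,1)$. For admissible $h$ we have $h_1(x)\le C\|h\|e^{|x|^2/2+|x|}$, and so
$$
0\le G_h-G\le h_1^{\omega_1}\prod_{j\ge2}L_j^{\omega_j}\le C\|h\|^{\omega_1}e^{a|x|^2/2}.\tag{D.2}
$$
Thus (B.1) holds. For small $\theta=\theta_1$, let $(\nu,h)$ be given by Lemma B.1, and let $S=\operatorname{supp}\nu$. Then
$$
h_1=\hat\rho,\qquad\rho=\theta\omega_1\int q_y\,g_1(y)\,d\nu(y).
$$
The constants in Steps 2 and 4 do not depend on $\theta$.

*Step 2: $S$ is compact.* Since $h_1\ge0$, (D.1) gives $g_1(y)\le Ce^{C_0|y|}$ for some $C_0$. Hence
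$$
h_1(x)\le Ce^{|x|}\int e^{x\cdot y+(C_0+1)|y|}\,d\nu(y).
$$
Where $|y|\ge4(|x|+C_0+1)$, the exponent is at most $|y|^2/4$, so (1) bounds that part of the integral by a constant. The remaining part is at most $Ce^{C|x|}\hat\nu(x)$. Therefore $h_1\le Ce^{C|x|}(1+\hat\nu)$.

On $S$ we get $\hat\nu=G_h\le Ce^{C|x|}(1+\hat\nu)^{\omega_1}$. Because $\omega_1<1$, it follows that
$$
\hat\nu(x)\le C_1e^{C_1|x|}\qquad(x\in S).\tag{D.3}
$$
Suppose $x_n\in S$, $|x_n|\to\infty$ and $x_n/|x_n|\to e$. Then some $y\in S$ has $y\cdot e>C_1+2$. For large $n$,
$$
\hat\nu(x_n)\ge\nu(B(y,1))\,e^{(C_1+1)|x_n|},
$$
which contradicts (D.3).

*Step 3: $S$ is finite.* The function $u=g_1\hat\phi$ has a positive minimum $u_0$ on $S$. By Lemma B.1(d), there is a finite $B$ such that
$$
u(x)u(y)(1+x\cdot y)e^{x\cdot y}\preceq Be^{x\cdot y}\quad\text{on }S.\tag{D.4}
$$
We have the expansions
$$
e^{x\cdot y}=\sum_\kappa\frac{x^\kappa y^\kappa}{\kappa!},\qquad(1+x\cdot y)e^{x\cdot y}=\sum_\kappa(1+|\kappa|)\frac{x^\kappa y^\kappa}{\kappa!}.
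$$
Take distinct $x_1,\dots,x_N\in S$. By the Cauchy–Binet formula, both Gram determinants are sums of nonnegative terms indexed by the sets $I$ of $N$ multi-indices. Corresponding terms differ by the factor $\prod_{\kappa\in I}(1+|\kappa|)$.

At most $t^d$ multi-indices satisfy $1+|\kappa|\le t$, so this factor is at least $(N!)^{1/d}$. Hence
$$
\det\big[(1+x_i\cdot x_{i'})e^{x_i\cdot x_{i'}}\big]\ge(N!)^{1/d}\det\big[e^{x_i\cdot x_{i'}}\big]>0 .
$$
Taking determinants in (D.4) gives $u_0^{2N}(N!)^{1/d}\le B^N$. This bounds $N$.

*Step 4: convergence of the inputs.* Apply Lemma B.2 with $\mu_1'=\mu_1+\rho$ and $\mu_j'=\mu_j$ for $j\ge2$. The resulting inputs are smooth and compactly supported, and their barycenter has support $S$.

Let $\theta\to0$. Then $\|h\|\to0$, and (B.3), (D.2) and (1) give $\|\nu-\mu\|\to0$. We have $g_j\to G/L_j$ locally uniformly, and $g_j\le Ce^{C|x|}$ on $S$ by (D.1) and (D.3). By (1), $\widehat{g_j\nu}\to M_j$ in $C^\infty_{\rm loc}$. It remains to show that $\widehat{g_1\nu}\,\rho\to0$ in every seminorm.

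The function $e^{C|x|}$ is bounded by a finite sum of exponentials of linear forms. So (1) gives
$$
|\partial^\kappa\widehat{g_1\nu}(z)|\le C_\kappa e^{|z|^2/2+C_\kappa|z|}.
$$
If $B(z,1)$ contains a point $x\in S$, then $\hat\nu(x)\ge\nu(B(z,1))e^{|z|^2-2|z|-1}$. By (D.3), $\nu(B(z,1))\le Ce^{-|z|^2+C|z|}$ for every $z$. Therefore
$$
|\partial^\kappa\rho(z)|\le C_\kappa\,\theta\,e^{-|z|^2+C|z|}.
$$
The Leibniz rule finishes the proof. ∎

## E Rates for the Frank-Wolfe algorithm

Let $\mathcal X$ be a box and let $\boldsymbol\beta$ be nondegenerate, with barycenter $\alpha=\sum_{i=1}^Na_i\delta_{x_i}$ and support $S$. Write $[f]$ for the Lipschitz constant of $f$ on $\mathcal X$. Since $\mathsf s$ is Lipschitz, nondegeneracy gives
$$
\varphi(x)\ge c\operatorname{dist}(x,S)^2\qquad(x\in\mathcal X).\tag{E.1}
$$

**Lemma E.1.** *For every probability measure $\alpha'$ on $\mathcal X$, $\ W_1(\alpha',\alpha)^2\le C(F(\alpha')-F(\alpha))$.*

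*Proof.* Write $\alpha'=\hat\mu'\mu'$ with $\|\mu'\|=1$. The mass of $\mu'$ lies in $[c,1]$, so $\hat\mu'\ge c$ on $\mathcal X$ and $\mu'\le C\alpha'$. Let $f$ be $1$-Lipschitz with $f(0)=0$.

Fix polynomials $P_i$ with $P_i(x_{i'})=\mathbf 1_{i=i'}$, and put $P=\sum_if(x_i)L(x_i)P_i$. Then $|fL-P|\le C\operatorname{dist}(\cdot,S)$, and
$$
\int f\,d(\alpha'-\alpha)=\int(fL-P)\,d\mu'+\int P\,d(\mu'-\mu)+\int f(\hat\mu'-L)\,d\mu' .
$$
By (E.1), the first term is at most $C(\int\varphi\,d\alpha')^{1/2}$. The other two are at most $C\|\mu'-\mu\|$, because $P$ has bounded norm in the RKHS of $e^{x\cdot y}$ and $|\hat\mu'-L|\le C\|\mu'-\mu\|$ on $\mathcal X$. Now apply (4). ∎

The next lemma linearizes the potentials. Similar computations appear in [8, 18].

**Lemma E.2.** *There is a Lipschitz map $\Phi$ from $\mathcal X$ to a Hilbert space, with $\int\Phi\,d\alpha=0$, such that for every $\alpha'$*
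$$
\Big[\Gamma(\alpha',\boldsymbol\beta)-\varphi-\Big\langle\Phi(\cdot),\int\Phi\,d\alpha'\Big\rangle\Big]\le C\,W_1(\alpha',\alpha)^2 .
$$

*Proof.* Let $\sigma=\alpha'-\alpha$ and $w=W_1(\alpha',\alpha)$. Fix $j$. Let $(u,v)$ and $(u+\dot u,v+\dot v)$ be the potentials of $(\alpha,\beta_j)$ and $(\alpha',\beta_j)$. By Fact 2, we may take $\dot u,\dot v=O(w)$ in $C^1$.

Let $\mathsf k(x,y)=e^{x\cdot y+u(x)+v(y)}$, and define $Pf=\int\mathsf k(\cdot,y)f(y)\,d\beta_j(y)$ and $P^*f=\int\mathsf k(x,\cdot)f(x)\,d\alpha(x)$. Expanding the equations $e^{-\dot u}=Pe^{\dot v}$ and $e^{-\dot v}=\int\mathsf k(x,\cdot)e^{\dot u(x)}d\alpha'(x)$ gives, in $C^1$,
$$
\dot u=-P\dot v+O(w^2),\qquad\dot v=-P^*\dot u-\int\mathsf k(x,\cdot)\,d\sigma(x)+O(w^2).
$$
The kernel $\mathsf k$ is doubly stochastic and bounded below by some $c>0$. So $P$ has norm at most $1-c$ from the mean-zero subspace of $L^2(\beta_j)$ to $L^2(\alpha)$. On that subspace we can therefore define
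$$
\Phi_j(x)=(I-P^*P)^{-1/2}(\mathsf k(x,\cdot)-1).
$$
Solving the two equations gives $[\dot u-\langle\Phi_j(\cdot),\int\Phi_j\,d\sigma\rangle]\le Cw^2$.

For the self-transport term, let $\ell=\log(\hat\mu'/L)$. By Fact 2 and symmetry, $\ell=O(w)$ in $C^1$. Let $\mathsf k_0(x,y)=e^{x\cdot y}/(L(x)L(y))$ and $P_0f=\sum_ia_if(x_i)\mathsf k_0(\cdot,x_i)$. Expanding $e^\ell=\int\mathsf k_0(\cdot,y)e^{-\ell(y)}d\alpha'(y)$ gives, in $C^1$,
$$
(I+P_0)\ell=\int\mathsf k_0(\cdot,y)\,d\sigma(y)+O(w^2).
$$
The finite-rank operator $P_0$ maps into the RKHS of $\mathsf k_0$ and is positive semidefinite there. Hence $I+P_0$ is invertible both on that space and on $C^1$. With $\Phi_0(x)=(I+P_0)^{-1/2}\mathsf k_0(\cdot,x)$, we get $[\ell-\langle\Phi_0(\cdot),\int\Phi_0\,d\sigma\rangle]\le Cw^2$.

All the $\Phi_j$ are Lipschitz because the kernels are smooth. Take $(\Phi_0,\sqrt{\omega_1}\Phi_1,\dots,\sqrt{\omega_m}\Phi_m)$ and subtract its mean under $\alpha$. ∎

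**Proof of Theorem 7.** For arbitrary inputs $\tilde{\boldsymbol\beta}$ on $\mathcal X$ and $k\ge1$, put
$$
D=\sum_j\|\tilde\beta_j-\beta_j\|_{H^{-p}},\qquad e_k=\frac1k+D,\qquad E_k=F(\alpha_k)-F(\alpha).
$$
Note that $e_k\le C$. We prove the deterministic bound
$$
E_k\le C\big(k^{-2}\log k+D^2\big)\qquad(k\ge2).\tag{E.2}
$$

*Step 1: preliminary bounds.* By Fact 2, the gradient used in (6) has error at most $CD$ in the Lipschitz seminorm. The inexact FW recursion of [19] reads
$$
E_{k+1}\le(1-\gamma_k)E_k+C\gamma_kD+C\gamma_k^2,\qquad\gamma_k=\frac2{k+2},
$$
and gives $E_k\le Ce_k$. Let $s_k=\int\Phi\,d\alpha_k$. By Lemmas E.1 and E.2,
$$
|s_k|^2\le Ce_k,\qquad\big[\Gamma(\alpha_k,\tilde{\boldsymbol\beta})-\varphi-\langle s_k,\Phi(\cdot)\rangle\big]\le Ce_k .
$$
Let $y_k$ be an atom of $\alpha$ nearest to $z_k$, and let $d_k=|z_k-y_k|$. Comparing the minimizer $z_k$ with $y_k$, and then with each $x_i$, gives
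$$
\varphi(z_k)+\langle s_k,\Phi(z_k)-\Phi(y_k)\rangle\le Ce_kd_k,\qquad\langle s_k,\Phi(z_k)-\Phi(x_i)\rangle\le Ce_k.\tag{E.3}
$$
Combining the first inequality with (E.1) yields
$$
cd_k^2\le\varphi(z_k)\le C(|s_k|+e_k)^2\le Ce_k.\tag{E.4}
$$

Let $t_k=k(k+1)/2$. The update (6) gives $t_{k+1}s_{k+1}=t_ks_k+(k+1)\Phi(z_k)$. Decompose $s_k=p_k+q_k$, where $p_k$ lies in $V=\operatorname{span}\{\Phi(x_i)\}$ and $q_k\perp V$.

*Step 2: the component in $V$.* We have $\sum_ia_i\Phi(x_i)=0$ with all $a_i>0$. Hence $\min_i\langle v,\Phi(x_i)\rangle\le-c|v|$ for $v\in V$. Also
$$
|\langle q_k,\Phi(z_k)\rangle|=|\langle q_k,\Phi(z_k)-\Phi(y_k)\rangle|\le C|s_k|d_k\le Ce_k .
$$
The second inequality in (E.3) therefore gives $\langle p_k,\Phi(z_k)\rangle\le-c|p_k|+Ce_k$. With $A_k=t_k|p_k|$, we obtain
$$
A_{k+1}^2\le A_k^2-2(k+1)(cA_k-Ck^2e_k),\qquad A_{k+1}\le A_k+Ck .
$$
So $A_k$ can increase only when $A_k\le(C/c)k^2e_k$, and then by at most $Ck\le Ck^2e_k$. Since $k^2e_k$ is nondecreasing, induction gives $A_k\le Ck^2e_k$. That is, $|p_k|\le Ce_k$.

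*Step 3: the orthogonal component.* The first inequality in (E.3) now gives
$$
\langle q_k,\Phi(z_k)\rangle\le-cd_k^2+Ce_kd_k\le Ce_k^2 .
$$
The component of $\Phi(z_k)$ orthogonal to $V$ has squared norm at most $Cd_k^2\le Ce_k$. Hence
$$
|t_{k+1}q_{k+1}|^2\le|t_kq_k|^2+Ck^3e_k^2+Ck^2e_k\le|t_kq_k|^2+Ck^3e_k^2 .
$$
Since $k^3e_k^2$ is nondecreasing, summation gives $|q_k|\le Ce_k$.

*Step 4: the objective.* We now have $|s_k|\le Ce_k$, so (E.4) gives $\varphi(z_k)\le Ce_k^2$. Therefore
$$
\int\varphi\,d\alpha_k=\frac1{t_k}\sum_{l=0}^{k-1}(l+1)\varphi(z_l)\le C\big(k^{-2}\log k+D^2\big).
$$
By convexity and Lemmas E.1 and E.2,
$$
E_k\le\int\Gamma(\alpha_k,\boldsymbol\beta)\,d(\alpha_k-\alpha)\le\int\varphi\,d\alpha_k+|s_k|^2+Ce_k\sqrt{E_k}.
$$
This proves (E.2).

*Step 5: sampling.* The space $H^p$ is an RKHS with bounded kernel. Hoeffding's inequality in Hilbert space and a union bound over $j$ give $D^2\le C\log(2/\tau)/n$ with probability at least $1-\tau$. Together with (E.2) and Lemma E.1, this proves (7). For exact inputs, $D=0$.

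The iterates minimize the empirical objective in the limit, so they converge weakly to its unique minimizer. Letting $k\to\infty$ in (7) gives the bound for the empirical barycenter.

Finally, the $H^{-p}$ norm metrizes weak convergence on the box. By Proposition 4(i), the empirical barycenter has exactly $N$ atoms whenever $D$ is below a fixed positive threshold. This event has probability at least $1-2e^{-n/C}$. ∎
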